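# Tight Concentration Exponents for Space-efficient Feature Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The space-efficient feature maps (SFMs) of Tabei, Yamanishi and Pagh generate $D$ random Fourier features from a polynomial hash function with $t$ real coefficients per input coordinate. Their guarantee is that a kernel value has error at least $\varepsilon$ with probability at most $2/(\varepsilon^2D)$. Arguments using only $t$-wise independence can raise the exponent of $D$ to $\lfloor t/2\rfloor$ and no further. We prove that, for every fixed $t\ge2$, the true exponent is $t(t-1)/2$. The upper bound holds uniformly over all product kernels, input dimensions and inputs. It follows from a dimension-free inequality: on the keys $1,\dots,n$, this $t$-wise independent hash function obeys moment bounds of order $t(t-1)$ for arbitrary test functions, up to a factor $n^{o(1)}$. For the Laplacian kernel with fixed bandwidth and fixed small error, we show that $N^{4/(t(t-1))+o(1)}$ features are sufficient, and in the worst case necessary, for SFMs to approximate every entry of an $N\times N$ Gram matrix. In particular, the original choice $t=2$ needs $\Theta(N^2)$ features. For integer vectors in the same setting, the least $t$ that permits $O(\log N)$ features is between $\Omega(\sqrt{\log N/\log\log N})$ and $O(\sqrt{\log N})$.

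## I. Introduction

Kernel methods become scalable when the kernel is replaced by an inner product of short vectors. Random Fourier features (RFFs) [2] provide such vectors for shift-invariant kernels. With independent frequencies, $D=O(\varepsilon^{-2}\log N)$ features approximate all kernel values on $N$ points within $\varepsilon$. Storing the frequencies takes $\Theta(dD)$ numbers for inputs of dimension $d$.

This storage is an obstacle for string data. Tabei, Yamanishi and Pagh [1] embed strings as integer vectors by edit sensitive parsing [3] and then approximate the Laplacian kernel on these vectors, whose dimension reaches millions. Their *space-efficient feature maps (SFMs)* compute the $i$-th frequency from the value at $i$ of a random polynomial modulo 1. A polynomial of degree $t-1$ takes $td$ numbers to store and makes the frequencies $t$-wise independent. Theorem 1 of [1] bounds the failure probability for one pair by $2/(\varepsilon^2D)$. The experiments there use $t=2$, and it is remarked that larger $t$ gives stronger tails.

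How much stronger? The usual answer is that $t$-wise independence controls $t$ moments, which gives failure probability $O((\varepsilon^2D)^{-\lfloor t/2\rfloor})$. By this reasoning a quadratic polynomial is no better than a linear one. However, SFMs evaluate a *real* polynomial at *consecutive integers*. These values satisfy few integer relations with coefficients of comparable size, a property that independence does not capture.

**Table I.** SFMs for the Laplacian kernel, with $t$, the bandwidth and a small error $\varepsilon$ fixed. Entries are worst-case over inputs.

| $t$ | Failure probability, from independence | Failure probability, this study | Features for $N$ points, from independence | Features for $N$ points, this study |
|---|---|---|---|---|
| 2 | $O(D^{-1})$ [1] | $\Theta(D^{-1})$ | $O(N^2)$ | $\Theta(N^2)$ |
| 3 | $O(D^{-1})$ | $D^{-3+o(1)}$ | $O(N^2)$ | $N^{2/3+o(1)}$ |
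| 4 | $O(D^{-2})$ | $D^{-6+o(1)}$ | $O(N)$ | $N^{1/3+o(1)}$ |
| any | $O(D^{-\lfloor t/2\rfloor})$ | $D^{-t(t-1)/2+o(1)}$ | $O(N^{2/\lfloor t/2\rfloor})$ | $N^{4/(t(t-1))+o(1)}$ |

*Contribution.* We determine how far the guarantee of SFMs can be improved (Table I).

1. **Moments beyond independence.** For fixed $t$, sums of arbitrary functions of the first $n$ hash values obey a moment bound of order $t(t-1)$, with loss $n^{o(1)}$ independent of the dimension (Theorem 1).
2. **The exact exponent.** For fixed $t$ and all product kernels, the failure probability is at most $D^{o(1)}(\varepsilon^2D)^{-t(t-1)/2}$. The exponent is optimal for every pair of distinct points whenever the frequency distribution has a density (Theorems 2 and 3). For $t=2$, the bound of [1] is optimal jointly in $D$ and small $\varepsilon$ (Theorem 4).
3. **Gram matrices.** With fewer than a constant times $N^{4/(t(t-1))}$ features, SFMs are likely to map two of the $N$ unit vectors to almost the same point. For fixed $t$ this exponent is optimal (Theorem 5).
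4. **Growing degree.** For the Laplacian kernel on integer vectors, with fixed bandwidth and small error, $t=O(\sqrt{\log N})$ suffices for $O(\log N)$ features. This is optimal within a factor $O(\sqrt{\log\log N})$ (Theorem 6 and Corollary 1).

The lower bounds concern the SFM construction, not all feature maps with small memory. As in the analysis of [1], hash coefficients are real numbers. The appendix gives a finite-precision version of the moment bound.

## II. Related Work

The error of independent RFFs is well understood [2], [4]. Other work changes the construction to accelerate it [5], [6]. We leave the construction of [1] unchanged and determine its behavior.

Tail bounds under limited independence were proved by Schmidt, Siegel and Srinivasan [7] and by Bellare and Rompel [8]. Their exponent $\lfloor t/2\rfloor$ cannot be improved for general $t$-wise independent frequencies. Indeed, dual BCH codes give $n$ unbiased $t$-wise independent bits that are all zero with probability $\Omega(n^{-\lfloor t/2\rfloor})$ [9]. Let the $i$-th bit decide whether the $i$-th summand of the kernel estimate comes from the upper or lower half of its distribution. A constant error then occurs with probability of that order. Concentration beyond the order of independence is known for tabulation hashing [10], [11], which uses tables of random values.

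For a single character as test function, Theorem 1 is the main conjecture in Vinogradov's mean value theorem, proved by Bourgain, Demeter and Guth [12] and by Wooley [13]. We use the decoupling theorem of [12], in the form given in [14]. Passing from a curve to the cone over it by iteration is an idea of Pramanik and Seeger [15], developed for moment curves in [16], [17]. Lemma 1 is a periodic instance of that known argument and covers test functions with one frequency scale. Feature maps involve unboundedly many scales and dimensions. The additional step in Theorem 1 combines all of them with a loss depending only on the number of keys. Its form is suggested by the Burkholder–Rosenthal inequality [18] and by the high-low decomposition of square functions [19].

The event used in Theorem 3 is the classical major arc at zero. Theorem 6 combines a theorem of Borwein, Erdélyi and Kós on multiple zeros [20] with Azuma's argument for multiplicative systems [21]. We know of no earlier analysis of SFMs, or of this hash function against arbitrary test functions, that gives a tail exponent quadratic in $t$.

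## III. Space-efficient Feature Maps

Let $\mathbb T=\mathbb R/\mathbb Z$, $\iota=\sqrt{-1}$ and $e(y)=\exp(2\pi\iota y)$. Write $\|y\|_{\mathbb T}$ for the distance from $y$ to the nearest integer. Norms and integrals on tori use the uniform probability measure.

A *product kernel* is $k(\mathbf x,\mathbf y)=\mathbf E\cos(\mathbf r\cdot(\mathbf x-\mathbf y))$, where the coordinates of $\mathbf r\in\mathbb R^d$ are independent with a common symmetric distribution $\Delta$. This is the setting of [1, Sec. IV]. Let $\varphi$ be the inverse distribution function of $\Delta$, regarded as a function on $\mathbb T$. The Laplacian kernel $\exp(-\|\mathbf x-\mathbf y\|_1/\beta)$ has $\varphi(u)=-\beta^{-1}\cot\pi u$.

Let $t\ge2$ and $D=2n$. SFMs draw $\mathbf a_0,\dots,\mathbf a_{t-1}$ independently and uniformly from $\mathbb T^d$ and set

$$P(i)=\sum_{j=0}^{t-1}\mathbf a_j\,i^j,\qquad \mathbf r_i=\varphi(P(i)),\qquad \mathbf z(\mathbf x)=n^{-1/2}\big(\cos\mathbf r_i\cdot\mathbf x,\ \sin\mathbf r_i\cdot\mathbf x\big)_{i=1}^n,$$

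where $\varphi$ acts on each coordinate. The points $P(i)$ are uniform and $t$-wise independent. For a pair $\mathbf x,\mathbf y$, put $F(\mathbf u)=\cos\big(\sum_\nu(x_\nu-y_\nu)\varphi(u_\nu)\big)$. The error is

$$\mathrm{Err}=\mathbf z(\mathbf x)'\mathbf z(\mathbf y)-k(\mathbf x,\mathbf y)=\frac1n\sum_{i=1}^nF(P(i))-\int F. \tag{1}$$

Throughout, $\kappa=t(t-1)/2$ and $p=2\kappa$.

## IV. Concentration Bounds

### A. Analytic tools

Let $t\ge3$, $\ell=t-1$ and $\Gamma(s)=(s,s^2,\dots,s^\ell)$, so that $p=\ell(\ell+1)$. We use three published results.

**(D) Decoupling** [12], [14, Thm. 1.2 and Lemma 3.6]. Let $M$ be a power of two. Suppose that $f_r\in L^p(\mathbb R^\ell)$, $0\le r<M$, has Fourier support within distance $M^{-\ell}$ of $\Gamma([r/M,(r+1)/M])$. For every $\eta>0$,

$$\Big\|\sum_rf_r\Big\|_p\le C_{\ell,\eta}M^{\eta}\Big(\sum_r\|f_r\|_p^2\Big)^{1/2}.$$

**(LP1) Littlewood–Paley on $\mathbb T$** [22, Ch. XV]. Fix $\omega>0$. Partition $\mathbb Z\setminus\{0\}$ into *bands* $B=\{m:1\le m/R_B<1+\omega\}$, where $R_B=\pm(1+\omega)^v$ and $v=0,1,\dots$. Let $f_B$ be the part of the Fourier series of $f$ in $B$. For $1<q<\infty$ and $f$ of mean zero, $\|f\|_q$ and $\|(\sum_B|f_B|^2)^{1/2}\|_q$ are comparable, with constants depending only on $q,\omega$.

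**(LP2) Littlewood–Paley on $\mathbb T^t$** [23]. There are real Fourier multipliers $\Pi_l$, $l\ge0$, supported in $2^{l-1}\le|\xi|\le2^{l+1}$ and summing to 1 on $\mathbb Z^t\setminus\{0\}$, such that $\|(\sum_l|\Pi_lf|^2)^{1/2}\|_q\le C_{q,t}\|f\|_q$ for $1<q<\infty$.

Fix $\eta>0$. By (D) with $\eta/2$, choose a power of two $M\ge2$ for which the entire constant in (D) is at most $M^\eta$. Set $\omega=M^{-\ell}/(2\ell)$. In this section, $\lesssim$ hides constants depending only on $t$ and $\eta$.

### B. One frequency band

**Lemma 1.** If $f_1,\dots,f_n$ are trigonometric polynomials on $\mathbb T$ with frequencies in one band $B$, then

$$\Big\|\sum_if_i(P(i))\Big\|_p\le(Mn)^\eta\Big(\sum_i\|f_i\|_p^2\Big)^{1/2}.$$

*Proof.* For an interval $I$ of keys, write $S_I(a)=\sum_{i\in I}f_i(P(i))$, where $a\in\mathbb T^t$ is the coefficient vector of $P$. Let $I=\{b,\dots,b+L-1\}$ with $M\mid L$. Split it into consecutive intervals $I_0,\dots,I_{M-1}$ of equal length.

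For $x\in\mathbb R^\ell$, let $\sigma(x)\in\mathbb T^t$ be the coefficient vector, modulo 1, of the polynomial $i\mapsto R_B^{-1}\,x\cdot\Gamma((i-b)/L)$. As a function of $x$, $S_{I_r}(a+\sigma(x))$ is an exponential sum with frequencies

$$(m/R_B)\,\Gamma((i-b)/L),\qquad m\in B,\ i\in I_r.$$

These lie within $\omega\sqrt\ell\le M^{-\ell}/2$ of the $r$-th arc in (D).

Take a Schwartz function $\psi$ with $\|\psi\|_p=1$ and Fourier support in the ball of radius $M^{-\ell}/2$ about 0. For each $a$, (D) applies to $g_{r,a}(x)=\psi(x)S_{I_r}(a+\sigma(x))$. Since the distribution of $a$ is translation invariant,

$$\mathbf E_a\|g_{r,a}\|_p^p=\|S_{I_r}\|_p^p,\qquad \mathbf E_a\Big\|\sum_rg_{r,a}\Big\|_p^p=\|S_I\|_p^p.$$

Take the $L^p$ norm in $a$ of (D) and use the triangle inequality in $L^{p/2}$. This gives

$$\|S_I\|_p\le M^\eta\Big(\sum_r\|S_{I_r}\|_p^2\Big)^{1/2}.$$

Pad with zero functions to $M^h<Mn$ keys and iterate $h$ times. Finally, $\|S_{\{i\}}\|_p=\|f_i\|_p$. ∎

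### C. Arbitrary test functions

**Theorem 1.** For every $t\ge2$ and $\eta>0$ there is $C$ such that, for all $n,d$ and all real $F_1,\dots,F_n\in L^p(\mathbb T^d)$ of mean zero, with $p=t(t-1)$,

$$\Big\|\sum_{i=1}^nF_i(P(i))\Big\|_p\le Cn^\eta\Big(\sum_{i=1}^n\|F_i\|_p^2\Big)^{1/2}.$$

*Proof.* For $t=2$ this follows from pairwise independence, so let $t\ge3$. Each $P(i)$ is uniform, so both sides are continuous in $F_i\in L^p$. We may therefore assume that the $F_i$ are trigonometric polynomials.

*Step 1: reduction to $d=1$.* Since $p$ is even, the $p$-th power of the left side is the sum of $\prod_{r=1}^p\widehat F_{i_r}(\mathbf m_r)$ over the tuples $(i_r,\mathbf m_r)_{r\le p}$ satisfying

$$\sum_{r=1}^p\mathbf m_r\,i_r^{\,j}=0\qquad(0\le j<t). \tag{2}$$

Only finitely many vectors occur as frequencies of the $F_i$ or as left sides of (2). Choose $\mathbf v\in\mathbb Z^d$ orthogonal to none of the nonzero ones. Replace $F_i$ by the function $y\mapsto F_i(y\mathbf v)$ on $\mathbb T$. This replaces each $\mathbf m$ by $\mathbf m\cdot\mathbf v$ and preserves the truth or falsity of each equation in (2). It thus preserves the left side, the means, and the norms $\|F_i\|_p$, which involve only $j=0$. So assume $d=1$.

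*Step 2: decomposition.* Let $S=\sum_iF_i(P(i))$ and define

$$S_B=\sum_iF_{i,B}(P(i)),\qquad U_B=\sum_i|F_{i,B}(P(i))|^2,\qquad V_B=|S_B|^2-U_B,$$

$$W=\Big(\sum_i\|F_i\|_p^2\Big)^{1/2},\qquad X=\Big\|\Big(\sum_B|S_B|^2\Big)^{1/2}\Big\|_p,\qquad Y=\big\|\max_B|S_B|\big\|_p.$$

As a function of $a_0$, the sum $S$ has mean zero, and $S_B$ is its part in the band $B$. Applying (LP1) in $a_0$ and integrating over the other coefficients gives $\|S\|_p\lesssim X$. Also by (LP1),

$$\Big\|\sum_BU_B\Big\|_{p/2}\le\sum_i\Big\|\sum_B|F_{i,B}|^2\Big\|_{p/2}\lesssim W^2. \tag{3}$$

*Step 3: the largest band.* Lemma 1 and the triangle inequality in $\ell^{p/2}$ give

$$Y\le\Big(\sum_B\|S_B\|_p^p\Big)^{1/p}\lesssim n^\eta\Big(\sum_i\Big(\sum_B\|F_{i,B}\|_p^p\Big)^{2/p}\Big)^{1/2}\lesssim n^\eta W. \tag{4}$$

The last inequality uses $\sum_B|F_{i,B}|^p\le(\sum_B|F_{i,B}|^2)^{p/2}$ and (LP1).

*Step 4: the cross terms.* Every frequency of $V_B$ on $\mathbb T^t$ has the form

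$$\xi=m(1,i,\dots,i^\ell)-m'(1,i',\dots,i'^{\,\ell}),\qquad m,m'\in B,\ i\ne i'.$$

Since $\xi_1-i'\xi_0=m(i-i')$, we have $|m|\le2n|\xi|$. Hence

$$|R_B|/(2n)\le|\xi|\le4\sqrt t\,n^\ell|R_B|.$$

Write $l\sim B$ if the support of $\Pi_l$ meets this annulus, and put $\Lambda=\log_2(2n)$. Each $B$ is related to $\lesssim\Lambda$ indices $l$, and each $l$ to $\lesssim\Lambda$ bands. For any $f$ in the dual space of $L^{p/2}$, Cauchy–Schwarz over the related pairs gives

$$\Big|\Big\langle\sum_BV_B,f\Big\rangle\Big|=\Big|\sum_{l\sim B}\langle V_B,\Pi_lf\rangle\Big|\lesssim\Lambda\int\Big(\sum_B|V_B|^2\Big)^{1/2}\Big(\sum_l|\Pi_lf|^2\Big)^{1/2}.$$

Hölder's inequality and (LP2) now yield

$$\Big\|\sum_BV_B\Big\|_{p/2}\lesssim\Lambda\Big\|\Big(\sum_B|V_B|^2\Big)^{1/2}\Big\|_{p/2}. \tag{5}$$

Pointwise, we have

$$\Big(\sum_B|V_B|^2\Big)^{1/2}\le\max_B|S_B|\cdot\Big(\sum_B|S_B|^2\Big)^{1/2}+\sum_BU_B.$$

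Combining this with (3), (5) and Hölder's inequality, we obtain

$$X^2=\Big\|\sum_B(U_B+V_B)\Big\|_{p/2}\lesssim\Lambda(XY+W^2).$$

Since $X$ is finite, it follows that $X\lesssim\Lambda(Y+W)$. By (4), $\|S\|_p\lesssim n^{\eta}\Lambda W$. As $\eta>0$ was arbitrary, the theorem follows. ∎

**Theorem 2.** For every $t\ge2$ and $\eta>0$ there is $C$ such that, for every product kernel, all $d,D$, all $\mathbf x,\mathbf y\in\mathbb R^d$ and all $\varepsilon>0$,

$$\Pr[|\mathrm{Err}|\ge\varepsilon]\le CD^\eta(\varepsilon^2D)^{-t(t-1)/2}.$$

*Proof.* Apply Theorem 1 with $\eta/p$ to $F_i=F-\int F$, which is bounded by 2. By (1), $\mathbf E|\mathrm{Err}|^p\lesssim n^{\eta-\kappa}$. Markov's inequality finishes the proof. ∎

## V. Lower Bounds

### A. One pair of points

Fix $\mathbf a_1,\dots,\mathbf a_{t-1}$ and regard $\mathrm{Err}$ as a function of $\mathbf a_0$. Its Fourier coefficient at $\mathbf m\ne0$ is

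$$\widehat F(\mathbf m)\cdot\frac1n\sum_ie\big(\mathbf m\cdot(P(i)-\mathbf a_0)\big).$$

A Fourier coefficient is bounded by the $L^1$ norm, and $\cos(\pi/4)>1/2$. Therefore

$$\max_{i\le n}\|\mathbf m\cdot(P(i)-\mathbf a_0)\|_{\mathbb T}\le\tfrac18\quad\Longrightarrow\quad\mathbf E_{\mathbf a_0}|\mathrm{Err}|\ge\tfrac12|\widehat F(\mathbf m)|. \tag{6}$$

**Theorem 3.** Suppose that $\Delta$ has a density and $\mathbf x\ne\mathbf y$. There is $\alpha>0$, depending only on $\Delta$ and $\mathbf x-\mathbf y$, such that for all $t\ge2$ and all $D$,

$$\Pr[|\mathrm{Err}|\ge\alpha]\ge\alpha(4t)^{1-t}D^{-t(t-1)/2}.$$

*Proof.* The variable $\mathbf r\cdot(\mathbf x-\mathbf y)$ has a density, so $F$ is not almost everywhere constant. Choose $\mathbf m\ne0$ with $\alpha=|\widehat F(\mathbf m)|/8>0$.

The variables $\mathbf m\cdot\mathbf a_j$ are independent and uniform on $\mathbb T$. With probability $(4t)^{1-t}n^{-\kappa}$, we have $\|\mathbf m\cdot\mathbf a_j\|_{\mathbb T}\le1/(8tn^j)$ for all $1\le j<t$. On this event, (6) gives $\mathbf E_{\mathbf a_0}|\mathrm{Err}|\ge4\alpha$. Since $|\mathrm{Err}|\le2$, the conditional probability of $|\mathrm{Err}|\ge\alpha$ is at least $\alpha$. ∎

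Thus the exponent in Theorem 2 is optimal. Also, Theorem 1 fails if $p$ is replaced by any larger number.

We next show that for $t=2$ the dependence on $\varepsilon$ in [1] is optimal as well.

**Theorem 4.** There is an absolute constant $c>0$ with the following property. For $t=2$, the Laplacian kernel with any bandwidth, every $0<\varepsilon\le1/48$ and every $D$, there are $d$ and $\mathbf x,\mathbf y\in\mathbb R^d$ with

$$\Pr[|\mathrm{Err}|\ge\varepsilon]\ge c\min\{1,1/(\varepsilon^2D)\}.$$

*Proof.* Let $g_w(u)=\exp(-\iota w\cot\pi u)$. With $\zeta=e(u)$, this equals $\exp(-w-2w\zeta/(1-\zeta))$. For $w>0$ the latter is bounded and analytic in the unit disk, so its Taylor coefficients are the Fourier coefficients of $g_w$. Thus $\widehat g_w(m)=0$ for $m<0$, $\widehat g_w(0)=\exp(-w)$, and

$$\widehat g_w(m)=\exp(-w)\sum_{r=1}^m\binom{m-1}{r-1}\frac{(-2w)^r}{r!}\qquad(m\ge1).$$

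If $mw\le1/2$, the terms alternate and their moduli at least halve at each step. Hence $|\widehat g_w(m)|\ge w\exp(-w)$.

Put $K=\lfloor\min\{\sqrt n,1/(48\varepsilon)\}\rfloor$, $d=2K$ and $\mathbf x-\mathbf y=(\beta/d,\dots,\beta/d)$. Then $F(\mathbf u)=\mathrm{Re}\prod_\nu g_{1/d}(u_\nu)$. For each unit vector $\mathbf e_\nu$ and each $1\le m\le K$, we get $|\widehat F(m\mathbf e_\nu)|\ge1/(12K)$.

There are at least $K^2/4$ reduced fractions in $\mathbb T$ with denominator at most $K$, and they are $K^{-2}$-separated. The arcs of radius $1/(8nK)$ around them are disjoint and have total length at least $K/(16n)$. Let $A$ be the event that some coordinate of $\mathbf a_1$ lies in one of these arcs. Then

$$\Pr[A]\ge1-\exp(-K^2/(8n))\ge K^2/(16n).$$

On $A$, the hypothesis of (6) holds for some $m\mathbf e_\nu$ with $1\le m\le K$. Hence $\mathbf E_{\mathbf a_0}|\mathrm{Err}|\ge2\tau$, where $\tau=1/(48K)\ge\varepsilon$. Pairwise independence gives $\mathbf E\,\mathrm{Err}^2\le1/n$, so

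$$\tau\Pr[A]\le\mathbf E\big[|\mathrm{Err}|\,\mathbf 1_{|\mathrm{Err}|\ge\tau}\big]\le n^{-1/2}\Pr[|\mathrm{Err}|\ge\tau]^{1/2}.$$

Therefore $\Pr[|\mathrm{Err}|\ge\varepsilon]\ge K^2/(768^2n)$, which proves the claim. ∎

### B. Gram matrices

Failures on different pairs could in principle coincide, making a union bound wasteful. The next theorem shows that the union bound gives the correct exponent in the worst case.

**Theorem 5.**

(a) For every $\Delta$ and $\gamma>0$ there is $c>0$ such that the following holds for all $t\ge2$ and $N$. If $D\le cN^{4/(t(t-1))}$, then with probability at least $0.9$, two distinct unit vectors $\mathbf e_u,\mathbf e_v\in\mathbb R^N$ satisfy $\mathbf z(\mathbf e_u)'\mathbf z(\mathbf e_v)\ge1-\gamma$.

(b) For every $t\ge2$ and $\eta>0$ there is $C$ such that the following holds for every product kernel, every set of $N$ points and $0<\varepsilon\le1$. If $D\ge C(N^{4/(t(t-1))}/\varepsilon^2)^{1+\eta}$, then with probability at least $0.9$, all pairs have error less than $\varepsilon$. For $t=2$ one can take $\eta=0$.

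*Proof.* (a) Let $g=\exp(\iota\varphi)$, and let $P_u$ be the $u$-th coordinate of $P$. Then

$$Z_{uv}:=1-\mathbf z(\mathbf e_u)'\mathbf z(\mathbf e_v)=\frac1{2n}\sum_i|g(P_u(i))-g(P_v(i))|^2.$$

Translation is continuous in $L^2(\mathbb T)$. So there is $0<\rho<1/2$ with $\frac12\|g(\cdot+s)-g\|_2^2\le\gamma/40$ whenever $|s|\le\rho$. Take $c=\rho^2/320$. The hypothesis then forces $N\ge2$.

For $u<v$, let $A_{uv}$ be the event that $\|a_{j,u}-a_{j,v}\|_{\mathbb T}\le\rho/(tn^j)$ for all $0\le j<t$. These events are pairwise independent, because the coefficient differences of two distinct pairs are independent even when the pairs share an index. Using $t\le2\kappa$ and $t^t\le4^\kappa$, we have

$$\Pr[A_{uv}]=(2\rho/t)^tn^{-\kappa}\ge(\rho^2/n)^\kappa.$$

The number $T$ of events that occur has mean $\mu\ge(N^2/4)(\rho^2/n)^\kappa\ge80$ and variance at most $\mu$. Thus $\Pr[T\le\mu/2]\le1/20$.

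Condition on coefficient differences for which $A_{uv}$ holds. Then $P_v(i)$ is still uniform, and $P_u(i)-P_v(i)$ is a fixed shift of size at most $\rho$. Consequently $Z=\sum_{u<v}\mathbf 1_{A_{uv}}Z_{uv}$ has mean at most $\mu\gamma/40$, and $\Pr[Z\ge\mu\gamma/2]\le1/20$.

With probability at least $0.9$ we therefore have $Z<\gamma T$, and then some $Z_{uv}<\gamma$.

(b) Apply Theorem 2 with the $\eta'$ satisfying $\kappa/(\kappa-\eta')=1+\eta$, and take a union bound over $N^2$ pairs. For $t=2$, use Chebyshev's inequality instead. ∎

For the Laplacian kernel, $k(\mathbf e_u,\mathbf e_v)=\exp(-2/\beta)$. Part (a) therefore applies to every fixed error $\varepsilon<1-\exp(-2/\beta)$. The unit vectors are the characteristic vectors of the one-letter strings over an alphabet of size $N$. At $t=2$, SFMs need $\Omega(N^2)$ features for them, although their Gram matrix has an exact factorization with $N$ features. This is consistent with the experiments in [1], which report the average error over pairs.

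## VI. Growing Degree for the Laplacian Kernel

The constant in Theorem 2 depends on $t$. For the Laplacian kernel on integer vectors, the case used for strings in [1], we give a separate bound that is uniform in $t$. All unspecified constants in this section are absolute.

We use the following theorem of Borwein, Erdélyi and Kós [20], restated in [24, Sec. 1]. Suppose a nonzero polynomial $\sum_{j=0}^bq_jx^j$ satisfies $\max_j|q_j|\le R|q_0|$. Then its order of vanishing at 1 is at most $C_1\sqrt{b(1+\ln R)}$.

Call a family of trigonometric polynomials on $\mathbb T^s$ *$R$-balanced* if, for some $\rho>0$, all nonzero entries of all its frequency vectors have modulus in $[\rho,R\rho]$.

**Lemma 2.** Let $R\ge1$, and let $G_1,\dots,G_n$ be an $R$-balanced family of real functions with mean zero and $|G_i|\le1$. For all $\varepsilon>0$,

$$\Pr\Big[\Big|\frac1n\sum_iG_i(P(i))\Big|\ge\varepsilon\Big]\le2\exp\Big(-c\varepsilon^2\min\Big\{n,\frac{t^2}{1+\ln R}\Big\}\Big).$$

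*Proof.* Let $b\le n$ be the largest integer with $C_1^2(b-1)(1+\ln R)<t^2$. Then $b\ge\min\{n,t^2/(C_1^2(1+\ln R))\}$.

Let $I$ be a nonempty subset of $b$ consecutive keys. We claim that $\mathbf E\prod_{i\in I}G_i(P(i))=0$. Otherwise there are nonzero frequencies $\mathbf m_i$ of $G_i$ with $\sum_{i\in I}\mathbf m_ii^j=0$ for $0\le j<t$. For some coordinate $\nu$, the polynomial $\sum_{i\in I}m_{i,\nu}x^i$ is then nonzero and vanishes to order at least $t$ at 1. Dividing by its lowest power of $x$ leaves a polynomial of degree at most $b-1$ that contradicts the quoted theorem.

Split the keys into $h=\lceil n/b\rceil\le2n/b$ intervals of length at most $b$. We have $\exp(\lambda G_i)\le\cosh\lambda+G_i\sinh\lambda$. By the claim, the sum over each interval thus has moment generating function at most $\exp(\lambda^2b/2)$. By convexity, the full sum $S$ satisfies $\mathbf E\exp(\lambda S/h)\le\exp(\lambda^2b/2)$. Taking $\lambda=\pm\varepsilon/2$ gives $\Pr[|S|\ge\varepsilon n]\le2\exp(-\varepsilon^2b/8)$. ∎

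**Theorem 6.** For the Laplacian kernel with bandwidth $\beta>0$, all $t\ge2$, all $d,D$, all $\mathbf x,\mathbf y\in\mathbb Z^d$ and $0<\varepsilon\le1/2$,

$$\Pr[|\mathrm{Err}|\ge\varepsilon]\le4\exp\Big(-c\varepsilon^2\min\Big\{D,\frac{t^2}{\ln((2+\beta)/\varepsilon)}\Big\}\Big).$$

*Proof.* We may assume $\mathbf w=(\mathbf x-\mathbf y)/\beta\ne0$. Put $\delta=\varepsilon/32$ and $L=(2+\beta)/\varepsilon$. Let $C_2\ge1$ be a constant fixed in Step 2.

*Step 1: few coordinates.* Choose a set $J$ of coordinates as follows.

- (i) If some $|w_\nu|\ge\delta^{-C_2}$, let $J$ consist of one such coordinate.
- (ii) Otherwise, let $J$ consist of $\lceil\beta\ln(16/\varepsilon)\rceil$ coordinates in the support of $\mathbf w$, or of the whole support if it is smaller.

Then $s=|J|\le L^{O(1)}$. Nonzero entries of $\mathbf w$ have modulus at least $1/\beta$. So either $J$ is the whole support, or

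$$k(\mathbf x,\mathbf y)\le\exp\Big(-\sum_{\nu\in J}|w_\nu|\Big)\le\varepsilon/16.$$

Condition on the hash coefficients outside $J$, and let $P_J$ be the restriction of $P$ to $J$. Then $F(P(i))=F_i(P_J(i))$, where

$$F_i=\mathrm{Re}(\zeta_ig),\qquad g(\mathbf u)=\prod_{\nu\in J}\exp(-\iota w_\nu\cot\pi u_\nu),\qquad|\zeta_i|=1.$$

We have $\int g=\exp(-\sum_{\nu\in J}|w_\nu|)$, and $\zeta_i=1$ if $J$ is the whole support. In every case, $|\int F_i-k(\mathbf x,\mathbf y)|\le\varepsilon/8$.

*Step 2: balanced approximation.* Let $\chi_0:\mathbb T\to[0,1]$ be smooth, equal to 0 for $\|u\|_{\mathbb T}\le\delta/(4s)$ and to 1 for $\|u\|_{\mathbb T}\ge\delta/(2s)$, with its first two derivatives $O((s/\delta)^2)$. Put $\chi(\mathbf u)=\prod_{\nu\in J}\chi_0(u_\nu)$, so that $\int(1-\chi)\le\delta$. We claim that there is an $L^{O(1)}$-balanced trigonometric polynomial $\Psi$ with $\|\Psi-g\chi\|_\infty\le\delta$.

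In case (ii), $g\chi$ has Lipschitz constant $L^{O(1)}$. Its Fejér mean of order $R$ in each variable has uniform error at most $L^{O(1)}(\log R)/R$. So some $R=L^{O(1)}$ suffices.

In case (i), $s=1$. Write $w=w_\nu$. The $m$-th Fourier coefficient of $g\chi$ is $\int\chi\exp(\iota\theta)$, where

$$\theta(u)=-w\cot\pi u-2\pi mu,\qquad\theta'(u)=\pi w/\sin^2\pi u-2\pi m.$$

On the support of $\chi$ we have $|\sin\pi u|\ge\delta/2$ and $|\theta''|,|\theta'''|\le|w|\delta^{-O(1)}$. If $|m|\le|w|/4$ or $|m|\ge4|w|/\delta^2$, then $|\theta'|\ge|w|+|m|$ there. Two integrations by parts bound such a coefficient by $\delta^{-O(1)}(|w|+|m|)^{-2}$, with an exponent independent of $C_2$. These bounds sum to at most $\delta^{-O(1)}/|w|$, which is at most $\delta$ when $C_2$ is large enough. Deleting these coefficients leaves a $(16/\delta^2)$-balanced $\Psi$. This proves the claim.

*Step 3: the remainder.* Let $G_i=\mathrm{Re}(\zeta_i\Psi)$. Let $H$ be a Fejér mean of $1-\chi+2\delta$ with uniform error at most $\delta$ and order $L^{O(1)}$. Then $|F_i-G_i|\le1-\chi+\delta\le H$ and $\int H\le3\delta\le\varepsilon/8$. Therefore

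$$|\mathrm{Err}|\le\Big|\frac1n\sum_i\Big(G_i(P_J(i))-\int G_i\Big)\Big|+\Big|\frac1n\sum_i\Big(H(P_J(i))-\int H\Big)\Big|+\frac{3\varepsilon}8.$$

If $|\mathrm{Err}|\ge\varepsilon$, one of the two averages has modulus at least $\varepsilon/4$. Each of the two centered families is $L^{O(1)}$-balanced and bounded by 3. Apply Lemma 2 to each family divided by 3, and then remove the conditioning. ∎

**Corollary 1.** Fix $\beta>0$ and $0<\varepsilon<\min\{1/2,1-\exp(-2/\beta)\}$. Consider approximating all Laplacian kernel values on an arbitrary set of $N$ integer vectors within $\varepsilon$, with probability at least $0.9$. SFMs achieve this with $D=O(\log N)$ and $t=O(\sqrt{\log N})$. If they achieve it with $D\le(\log N)^{O(1)}$, then $t=\Omega(\sqrt{\log N/\log\log N})$. Here the constants may depend on the fixed parameters.

*Proof.* The first statement follows from Theorem 6 and a union bound. For the second, Theorem 5(a) requires $D>c'N^{2/\kappa}$, with $c'>0$ depending only on $\beta$ and $\varepsilon$. Hence $\kappa>2\ln N/\ln(D/c')$. ∎

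## VII. Conclusion

The concentration of SFMs is governed by the square of the number of hash coefficients.

1. For fixed $t$ and product kernels, the worst-case tail exponent is exactly $t(t-1)/2$ (Sections IV and V-A).
2. For fixed $t$, bandwidth and small error, Laplacian Gram matrices require $N^{4/(t(t-1))+o(1)}$ features in the worst case (Section V-B).
3. For integer inputs with fixed bandwidth and small error, logarithmically many features require $t=(\log N)^{1/2+o(1)}$, and this suffices (Section VI).

Two gaps remain. We do not know whether the factor $D^\eta$ in Theorem 2 can be removed for $t\ge3$ and fixed $\varepsilon$. We also do not know which side of the $\sqrt{\log\log N}$ gap in Corollary 1 is correct.

## Appendix: Finite Precision

An implementation evaluates the polynomial modulo an integer $Q$ and keeps the leading bits. More generally, partition $\{0,\dots,Q-1\}$ into $K$ intervals, and draw $\mathbf A_0,\dots,\mathbf A_{t-1}$ independently and uniformly from $\mathbb Z_Q^d$. Let $h(i)\in\{1,\dots,K\}^d$ list the intervals containing the coordinates of $\sum_j\mathbf A_ji^j\bmod Q$.

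**Corollary 2.** Let $t\ge2$, $\eta>0$ and $Q\ge dKtn^t$. For all functions $F_i:\{1,\dots,K\}^d\to[-1,1]$,

$$\Big\|\sum_{i=1}^n\big(F_i(h(i))-\mathbf EF_i(h(i))\big)\Big\|_{t(t-1)}\le C_{t,\eta}\,n^{1/2+\eta}.$$

*Proof.* Couple the two hash functions by $\mathbf A_j=\lfloor Q\mathbf a_j\rfloor$. Let $h^*(i)$ list the intervals containing the coordinates of $\lfloor QP(i)\rfloor$. For each $i$, $h^*(i)$ and $h(i)$ have the same distribution.

In each coordinate, $P(i)$ exceeds $Q^{-1}\sum_j\mathbf A_ji^j$ by at most $\tau=tn^{t-1}/Q$ modulo 1. So $h(i)=h^*(i)$ unless some coordinate of $P(i)$ lies within $\tau$ to the right of one of the $K$ scaled left endpoints. These exceptional points form a set $Z\subset\mathbb T^d$ of measure $|Z|\le dK\tau\le1/n$.

The sums for $h$ and $h^*$ therefore differ by at most

$$2\sum_i\mathbf 1_Z(P(i))\le2+2\Big|\sum_i\big(\mathbf 1_Z(P(i))-|Z|\big)\Big|.$$

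Apply Theorem 1 to the last sum and to the centered sum for $h^*$. ∎

Thus words of $O(\log(dK)+t\log D)$ bits retain the exponent $t(t-1)/2$ for deviations from the mean of the quantized map. The term $t\log D$ is necessary in general. For $d=1$ the polynomial is constant with probability at least $Q^{1-t}$, so this exponent requires $Q\ge n^{t/2-o(1)}$.
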